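# The Hardness of Synthesizing Graphs with Node Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a sensitive network can be replaced by a private synthetic graph, on which analysts then run computations that the curator could not afford. We show that, in the worst case, privacy forces the curator to do the computation.

Our main tool turns an efficient private release into a statistical zero-knowledge proof, with advice, about the statistic it preserves. The release may have any format and the analyst may be computationally unbounded. We obtain the following results unless the polynomial hierarchy collapses. For inverse polynomial $\epsilon$, hardness of approximation for any statistic that adds over components carries over to private synthesis with the same ratio. For constant $\epsilon$, no efficient node-private synthesizer preserves the maximum cut within a factor $1+o(1)$. This holds on sparse graphs. It also holds on graphs where efficient edge-private synthesizers and inefficient node-private ones both succeed, which separates the two notions of privacy computationally. On graphs of degree three, vertex cover cannot be preserved within $n^{1-c}$ for any $c>0$, although its sensitivity is 1. Under an exponential assumption, preserving the number of $k$-cliques takes time $n^{\Omega(k)}$.

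## 1 Introduction

Kasiviswanathan, Nissim, Raskhodnikova and Smith [1] showed that sparse networks can be analyzed accurately under *node* differential privacy, the form of differential privacy [2] that protects a person along with all of that person's relationships. Their algorithms answer one question at a time. The curator computes a low-sensitivity version of the requested statistic, for example by linear programming, and perturbs it.

Users of network data would usually prefer a synthetic graph. Much of its appeal is a division of labor: the curator sanitizes the network once, and the expensive analysis is left to whoever wants it. Under the weaker notion of *edge* privacy this can work. A polynomial-time algorithm outputs a graph that approximates all cuts [3]. When the average degree is large enough, it therefore preserves the maximum cut up to a factor $1+o(1)$, although computing such an approximation is NP-hard. Can node-private algorithms do the same?

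The usual arguments do not settle this question. Without privacy, the curator can output the input. Without a time limit, the curator can compute the statistic, add noise, and output any graph with the resulting value. NP-hardness gives no direct obstacle either, since a reduction that runs the synthesizer cannot evaluate the statistic on its output.

In this paper we show that the answer is no. Unless the polynomial hierarchy collapses, the following statements hold.

1. *Synthesis is as hard as approximation.* Let $f$ be any statistic that adds over connected components. If approximating $f$ within some ratio is NP-hard, then no efficient private synthesizer achieves a better ratio with additive error $n^{1-\Omega(1)}\mathrm{poly}(1/\epsilon)$ (Theorem 4.1). Under the Unique Games Conjecture, this gives the exact thresholds for vertex cover and maximum cut.
2. *Sparse graphs are hard for constant $\epsilon$.* Efficient node-private synthesizers have error $\Omega(n)$ for maximum cut on graphs with $O(n)$ edges and degree at most $n^c$. Error $O(n^c)$ is possible with unlimited time (Theorem 5.3).
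3. *Node privacy is computationally harder than edge privacy.* For some $c>0$, efficient node-private synthesizers have error $\Omega(|E|)$ for maximum cut on graphs with at least $n^{1+c}$ edges. Error $o(|E|)$ becomes possible if one gives up efficiency or settles for edge privacy (Theorem 6.3).
4. *Bounding the degree does not help.* On graphs of degree three, with constant $\epsilon$, efficient synthesizers have error $n^{1-o(1)}$ for vertex cover, even under edge privacy. Error $O(1)$ is possible with unlimited time (Theorem 6.5).

The phenomenon also affects statistics computable in polynomial time. Under an exponential assumption, a node-private synthesizer that roughly preserves the number of $k$-cliques needs time $n^{\Omega(k)}$, which matches the linear program of [1] (Theorem 5.5).

We use two techniques. The first applies when privacy hides an entire instance of a hard problem. We choose a short list of labeled instances whose labels are hard to predict from the synthesizer's output. We then classify a new instance by adding it to the list with each label in turn and seeing which label makes prediction easier. This is a comparison of two entropies, and such comparisons have statistical zero-knowledge proofs. Node privacy suits this technique because a whole instance fits into the adjacency list of one node.

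The second technique applies when the hard instances may be revealed. We use their *answers* as a key, and build a graph whose statistic depends on how the private data relate to that key. An accurate synthesizer conveys this relation for the true key. A private one conveys it for very few keys. Comparing entropies again singles out the true key.

All the lower bounds concern worst-case inputs and statistical privacy. We obtain optimal ratios only for inverse polynomial $\epsilon$, and leave open whether they persist for constant $\epsilon$.

### 1.1 Related Work

Node-private algorithms for sparse graphs were developed in [1] and, independently, by Blocki *et al.* [4]. Later work gave vector-valued Lipschitz extensions [5], private estimators of generative models [6], and efficient node-stable projections [7]. For edge privacy, efficient synthesizers that preserve cuts appear in [3, 8].

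Hardness of private synthetic data was proved by Dwork *et al.* [9] and Ullman and Vadhan [10], and recently for coresets by Ghazi *et al.* [11]. These results assume one-way functions, concern many efficiently computable queries, and exploit the format of the output. Ours concern one statistic, allow any output format, and use worst-case assumptions. We know of no earlier lower bound of this kind for private release.

The closest arguments come from complexity theory. Abadi, Feigenbaum and Kilian [12] showed that NP-hard instances cannot be hidden perfectly from an oracle that helps solve them. Related barriers hold for reductions with smooth query distributions [13, 14]. Drucker [15] derived zero-knowledge proofs from compression of the AND or OR of many instances, and Ball *et al.* [16] studied reductions that lose information. Our use of minimax to fix the surrounding instances follows Drucker. His conclusion does not apply directly, because a private release preserves only an *approximate* count, and approximate counts can be compressed by sampling. We need privacy for every individual instance.

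Several other ingredients have precedents. Lemma 6.1 combines the standard next-bit hybrid argument with the idea behind membership comparability [17]. The gadget of Section 5.1 is a variant of universal factor graphs [18]. Lemma 6.2 is in the spirit of fingerprinting lower bounds [19] and of information bounds for two-party privacy [20]. We combine it with Wyner's soft covering argument [21]. Section 6.3 uses the fact that locally private messages say little about parities [22].

**Organization.** Section 2 contains definitions and background. Section 3 presents the first technique, and Section 4 applies it to additive statistics. Section 5 applies it to node privacy with constant $\epsilon$. Section 6 presents the second technique and its two applications.

## 2 Preliminaries

**Notation.** Input graphs are simple and have node set $[n]=\{1,\dots,n\}$. A graph is *$D$-bounded* if no degree exceeds $D$. We write $\mathrm{mc}(G)$ and $\mathrm{vc}(G)$ for the sizes of a maximum cut and a minimum vertex cover. Entropy $H$ and mutual information $I$ use natural logarithms. Every bit string $x$ is read as a Boolean formula, and $\mathrm{sat}(x)\in\{0,1\}$ indicates whether it is satisfiable. An algorithm is *efficient* if it is computed by polynomial-size circuits with fair coins.

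### 2.1 Privacy and Synthesizers

Two graphs are *node neighbors* if they differ only in edges at one node. They are *edge neighbors* if they differ in one edge. Two tuples of strings, called *rows*, are neighbors if they differ in one row.

**Definition 2.1 (Differential Privacy [2]).** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private for a neighbor relation if $\Pr[\mathcal A(X)\in E]\le e^\epsilon\Pr[\mathcal A(X')\in E]+\delta$ for all neighbors $X,X'$ and all events $E$.*

Node privacy implies edge privacy. For inputs $r$ steps apart, the inequality holds with parameters $(r\epsilon,\,re^{r\epsilon}\delta)$. This is called *group privacy*.

**Lemma 2.2.** *If distributions $P,Q$ satisfy $P(E)\le e^\epsilon Q(E)+\delta$ for all $E$, then the set $\{y:P(y)>2e^\epsilon Q(y)\}$ has probability at most $2\delta$ under $P$.*

*Proof.* For this set $E$, we have $P(E)\le P(E)/2+\delta$. ∎

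**Definition 2.3 (Synthesizer).** *A* synthesizer *is a randomized map $\mathcal A$ from graphs to graphs. It* $(\rho,\beta)$-preserves *$f$ on a family of graphs if, for every $G$ in the family, with probability at least $2/3$,*
$$f(G)-\beta\le f(\mathcal A(G))\le\rho f(G)+\beta .$$

Our lower bounds use only the fact that $f(\mathcal A(G))$ is some function of the output. They therefore hold for every output format and every way of decoding it, efficient or not. In particular, it does not matter on which side $\rho$ appears.

### 2.2 Entropy Tests

A *promise problem* $\Pi$ on $m$ bits is a pair of disjoint sets $\Pi_0,\Pi_1\subseteq\{0,1\}^m$. We assume both are nonempty, since otherwise the problem is trivial.

**Definition 2.4 (Entropy Test).** *Consider a randomized circuit of size at most $s$ that, given $x\in\{0,1\}^m$ and a bit $b$, samples a pair $(B,Y)$. Let $J(x,b)=H(B\mid Y)$. The circuit is an* entropy test of size $s$ *for $\Pi$ if*
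$$J(x,1-b)\ge J(x,b)+1/s\qquad\text{for all }b\text{ and all }x\in\Pi_b .$$

In the problem Entropy Difference, one is given two sampling circuits whose output entropies differ by at least one bit, and must decide which is larger. It is complete for the class SZK of problems with statistical zero-knowledge proofs [23]. Moreover, $\mathrm{SZK}\subseteq\mathrm{AM}\subseteq\mathrm{NP/poly}$ [24].

**Lemma 2.5.** *If $\Pi$ has an entropy test of size $s$, then a circuit of size $\mathrm{poly}(s)$ reduces $\Pi$ to Entropy Difference. For each $b$, some nondeterministic circuit of size $\mathrm{poly}(s)$ accepts all of $\Pi_b$ and none of $\Pi_{1-b}$.*

*Proof.* Let $(B_0,Y_0)$ and $(B_1,Y_1)$ be independent samples on inputs $(x,0)$ and $(x,1)$. Then
$$H(B_0,Y_0,Y_1)-H(B_1,Y_1,Y_0)=J(x,0)-J(x,1).$$
Taking $s$ independent copies makes the gap at least 1. Exchanging the two circuits exchanges the two answers. ∎

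Thus a problem with polynomial-size entropy tests lies in SZK/poly. If satisfiability has such tests, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, and the polynomial hierarchy collapses [25].

We also need a sparse form of the minimax theorem.

**Lemma 2.6 ([26]).** *Let $\mathcal K$ and $\mathcal X$ be finite sets with $|\mathcal X|\le2^m$, and let $g:\mathcal K\times\mathcal X\to[-1,1]$. Suppose that for every distribution of $x\in\mathcal X$, some independent random $\kappa\in\mathcal K$ has $\mathbb E\,g(\kappa,x)\ge\gamma>0$. Then there is a list of $O(m/\gamma^2)$ elements of $\mathcal K$ on which $g(\cdot,x)$ has average at least $3\gamma/4$ for every $x$. Its length can be taken to be a power of two.*

*Proof.* By minimax, one distribution of $\kappa$ achieves $\gamma$ for all $x$. Sample the list from it, and apply Hoeffding's inequality and a union bound. ∎

## 3 Generic Reduction from Private Release to Entropy Tests

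We start with an algorithm that takes a table of instances. It only has to convey whether all of them are positive or all are negative.

**Definition 3.1.** *A randomized circuit $\mathcal M$ on $t$ rows from $\{0,1\}^m$* releases *$\Pi$ if there is a $\{0,1\}$-valued function $h$, of arbitrary complexity, such that $\Pr[h(\mathcal M(X))=b]\ge2/3$ for all $b$ and all $X\in\Pi_b^{\,t}$.*

Throughout this section, $\mathcal M$ has size $T$, releases $\Pi$, and is $(\epsilon,\delta)$-private with $\delta\le(64t)^{-2}$. Set
$$\eta=\frac1{8t},\qquad\sigma=\frac{\eta^2}8,\qquad\Lambda=\left\lceil\frac{4e^\epsilon}\sigma\right\rceil .$$

### 3.1 Isolating One Row

**Lemma 3.2.** *There is a circuit of size $\mathrm{poly}(T,t,m)$ that on input $x$ samples a distribution $P_x$, and there is a function $u$ with values in $[-1,1]$, such that:*

1. *$P_x(E)\le e^\epsilon P_{x'}(E)+\delta$ for all $x,x'$ and $E$.*
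2. *$\mathbb E_{P_x}u\ge\eta$ for $x\in\Pi_1$, and $\mathbb E_{P_x}u\le-\eta$ for $x\in\Pi_0$.*

*Proof.* A *context* $\kappa$ consists of a position $j\in[t]$ and values for the other $t-1$ rows. Write $\kappa[x]$ for the table with $x$ in position $j$. For $(x^0,x^1)\in\Pi_0\times\Pi_1$, let
$$g(\kappa,(x^0,x^1))=\mathbb E\,h(\mathcal M(\kappa[x^1]))-\mathbb E\,h(\mathcal M(\kappa[x^0])).$$
Fix a distribution on pairs, with marginals $\mu_0,\mu_1$. Choose $j$ uniformly. Draw the rows before $j$ from $\mu_1$ and the rows after $j$ from $\mu_0$, independently. The sum over $j$ telescopes to the difference between $\mu_1^t$ and $\mu_0^t$, so $\mathbb E\,g\ge1/(3t)$.

Lemma 2.6 gives a list of $O(mt^2)$ contexts with average payoff at least $1/(4t)=2\eta$ for every pair. Let $P_x$ be the distribution of $\mathcal M(\kappa[x])$ for a uniform $\kappa$ from this list. Part 1 follows from privacy. For Part 2, take $u=h-\theta$, where $\theta$ is midway between $\max_{x\in\Pi_0}\mathbb E_{P_x}h$ and $\min_{x\in\Pi_1}\mathbb E_{P_x}h$. ∎

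### 3.2 Replacing the Decoder by Examples

We cannot evaluate $u$. We replace it by a short list of examples, chosen as in the perceptron algorithm.

Fix any $x^*$ and let $Q=P_{x^*}$. For a list $L$ of pairs $(x,b)$, with repetitions allowed, define two measures and a potential:
$$a_b=\Lambda Q+\sum_{(x,b)\in L}P_x\quad(b=0,1),\qquad\Psi(L)=\sum_y\psi(a_0(y),a_1(y)),$$
where
$$\psi(a_0,a_1)=a_0\ln\frac{2a_0}{a_0+a_1}+a_1\ln\frac{2a_1}{a_0+a_1}.$$
Terms with $a_b=0$ are zero. The function $\psi$ is convex, and $\Psi(\emptyset)=0$. Write
$$\Delta_b(L,x)=\Psi(L+(x,b))-\Psi(L).$$
Call a pair $(x,b)$ *correct* if $x\in\Pi_b$.

**Lemma 3.3.**

1. *For all $L$ and $x$, we have $\Delta_0(L,x)+\Delta_1(L,x)\le\sigma$.*
2. *If $L$ consists of $2\Lambda$ correct pairs, then $\Psi(L)\ge2\sigma|L|$.*

*Proof.* For Part 1, fix $y$ with $p=P_x(y)>0$ and omit $y$ from the notation. The derivative of $\psi$ in $a_b$ is $\ln\frac{2a_b}{a_0+a_1}$. By convexity, the contribution of $y$ to $\Delta_0+\Delta_1$ is at most
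$$p\ln\frac{4(a_0+p)(a_1+p)}{(a_0+a_1+p)^2}\le2p\ln\frac{a_0+a_1+2p}{a_0+a_1+p}\le\frac{2p^2}{2\Lambda Q(y)+p}.$$
The last expression is always at most $2p$. It is at most $2pe^\epsilon/\Lambda$ when $p\le2e^\epsilon Q(y)$. By Lemma 2.2, the total is at most $4\delta+2e^\epsilon/\Lambda\le\sigma/2+\sigma/2$.

For Part 2, the terms $\Lambda Q$ cancel in $a_1-a_0$, so
$$\sum_y|a_1(y)-a_0(y)|\ge\sum_yu(y)\,(a_1(y)-a_0(y))\ge\eta|L|.$$
Pinsker's inequality gives $\psi(a_0,a_1)\ge\frac{(a_1-a_0)^2}{2(a_0+a_1)}$. The total mass of $a_0+a_1$ is $2|L|$. By Cauchy–Schwarz, $\Psi(L)\ge(\eta|L|)^2/(4|L|)=2\sigma|L|$. ∎

The next procedure only selects advice, so its running time is irrelevant.

> **Algorithm 1** Choosing the Examples
>
> 1: Let $L$ be the empty list.
> 2: While some correct pair $(x,b)$ has $\Delta_b(L,x)\le\sigma$, append it to $L$.
> 3: **return** $L$.

**Theorem 3.4 (Generic Reduction).** *If an $(\epsilon,\delta)$-private circuit of size $T$ on $t$ rows releases $\Pi$, and $\delta\le(64t)^{-2}$, then $\Pi$ has an entropy test of size $\mathrm{poly}(T,t,m,e^\epsilon)$.*

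*Proof.* Algorithm 1 maintains $\Psi(L)\le\sigma|L|$. By Lemma 3.3(2), it stops with $|L|<2\Lambda$. At that point every correct pair $(x,b)$ has $\Delta_b(L,x)>\sigma$. By Lemma 3.3(1), it also has $\Delta_{1-b}(L,x)<0$.

Let $W\in[4\Lambda,8\Lambda)$ be a power of two. On input $(x,b)$, the test forms a list with $W$ entries. They are the entries of $L$, the pair $(x,b)$, $\Lambda$ copies each of $(x^*,0)$ and $(x^*,1)$, and blanks. The test picks a uniform entry. For an entry $(x',b')$, it outputs $B=b'$ and $Y\sim P_{x'}$. For a blank, it outputs a uniform bit $B$ and a special symbol $Y$. Then
$$J(x,b)=\ln2-\Psi(L+(x,b))/W .$$
For correct $(x,b)$, it follows that $J(x,1-b)-J(x,b)>\sigma/W$. ∎

Some restriction on $\delta$ is necessary: outputting a random row is $(0,1/t)$-private and releases every problem. It also matters that the rows may differ. A string that is repeated in enough rows can be published privately, however hard it is to analyze.

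## 4 Additive Statistics

A statistic $f$ is *additive* if it is invariant under relabeling, takes nonnegative integer values bounded by a polynomial in the number of nodes, and adds over disjoint unions. Examples include maximum cut, vertex cover, dominating set, feedback vertex set and triangle packing. In the *$\rho'$-gap problem* for $f$, one is given a graph $G$ and an integer $a\ge1$, and must distinguish $f(G)\le a$ from $f(G)\ge\rho'a$.

### 4.1 Transferring Hardness of Approximation

**Theorem 4.1 (Synthesis Is as Hard as Approximation).** *Let $f$ be additive, $c>0$ and $\rho'>\rho\ge1$. Suppose an efficient $(n^{-c},n^{-3})$-edge-private synthesizer $(\rho,n^{1-c})$-preserves $f$ on $n^c$-bounded graphs. Then the $\rho'$-gap problem for $f$ is in SZK/poly. If this problem is NP-hard, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

*Proof.* Fix the number $m$ of nodes and the threshold $a$. For each $m$, only polynomially many thresholds are nontrivial, so each may have its own advice. Choose $t=\mathrm{poly}(m)$ such that $n=tm$ satisfies $m^2\le n^c$. Let $\mathcal M$ take $t$ graphs on $m$ nodes and run the synthesizer on their disjoint union, which is $n^c$-bounded.

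Replacing a row changes at most $m^2$ edges. By group privacy, $\mathcal M$ is $(1,\delta')$-private with $\delta'=em^2/n^3=e/(nt^2)$. This is at most $(64t)^{-2}$ for large $m$.

If every row has $f\le a$, then with probability at least $2/3$ the output has $f\le\rho ta+n^{1-c}$. If every row has $f\ge\rho'a$, then with probability at least $2/3$ it has $f\ge\rho'ta-n^{1-c}$. Since $t\ge n^{1-c/2}$, these ranges are disjoint for large $m$. So $\mathcal M$ releases the gap problem, and Theorem 3.4 applies. ∎

### 4.2 Matching Synthesizers

The method of [1] gives matching upper bounds. Suppose a function $v$ changes by at most $\Delta$ between node neighbors. Add Laplace noise of scale $\Delta/\epsilon$ to $v(G)$, round to an integer in $[0,n^2]$, and output a matching with that many edges. This is $(\epsilon,0)$-node-private [2]. Both the vertex cover and the maximum cut of a matching equal its number of edges.

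For vertex cover, let $v$ be twice the fractional vertex cover number. Then $\Delta\le2$ and $\mathrm{vc}\le v\le2\,\mathrm{vc}$.

For maximum cut on $D$-bounded graphs, we add the node capacities of [1] to the Goemans–Williamson relaxation [27]. Let $v(G)$ be the maximum of $\sum_ez_e$ subject to
$$0\le z_{\{i,j\}}\le\frac{1-X_{ij}}2\ \text{ for all edges }\{i,j\},\qquad\sum_{e\ni i}z_e\le D\ \text{ for all nodes }i,$$
where $X$ ranges over positive semidefinite matrices with unit diagonal. Setting $z_e=0$ at one node shows that $\Delta\le D$. On $D$-bounded graphs the capacities are redundant, so $\mathrm{mc}\le v\le\rho_{\rm GW}\,\mathrm{mc}$, where $\rho_{\rm GW}\approx1.138$.

Computing $v$ to within 1 increases $\Delta$ by at most 2. The error from sampling with finitely many coins is absorbed by $\delta$.

**Corollary 4.2.** *Assume the Unique Games Conjecture and $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. Fix $0<c<1/3$. With the parameters of Theorem 4.1, the best ratio of an efficient node-private synthesizer is exactly 2 for vertex cover and exactly $\rho_{\rm GW}$ for maximum cut.*

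*Proof.* The synthesizers above have additive error $O(n^{2c})=o(n^{1-c})$. Under the conjecture, the gap problems with smaller ratios are NP-hard on unweighted graphs [28–31]. ∎

A recent preprint [32] proves the factor-two hardness of vertex cover without the conjecture.

## 5 Hub-based Encodings

Theorem 4.1 needs small $\epsilon$ because an instance occupies many nodes. We now store each instance in the adjacency list of a single *hub*.

### 5.1 Hub Graph

We use probabilistically checkable proofs of proximity in the following form.

**Theorem 5.1 ([33, 34]).** *There are a constant $\gamma_0>0$ and a polynomial-time algorithm that maps a circuit with input variables $X$ to a CNF formula on $X$ and auxiliary variables, with three distinct variables per clause, such that:*

1. *Every accepted input extends to a satisfying assignment.*
2. *If an assignment differs from every accepted input on at least a $1/40$ fraction of $X$, then it violates at least a $\gamma_0$ fraction of the clauses.*

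Say that $u\in\{0,1\}^\ell$ is *far* from a set $S$ if it differs from every member of $S$ in at least $\ell/10$ positions.

**Lemma 5.2 (Hub Graph).** *There is a constant $\gamma_1>0$ with the following property. From a nondeterministic circuit accepting $S\subseteq\{0,1\}^\ell$, one can compute in polynomial time a number $\theta$ and a description of graphs $G_u$, for $u\in\{0,1\}^\ell$, on a common set of $M$ nodes, such that:*

1. *The graphs differ only at one node, the hub. Its neighborhood in $G_u$ is $V_0\cup\bigcup_{a\in[\ell]}V_{a,u_a}$. The sets $V_0$ and $V_{a,b}$ are disjoint, and all $V_{a,b}$ have the same positive size.*
2. *Each $G_u$ has at most $3M/2$ edges and no isolated node.*
3. *If $u\in S$, then $\mathrm{mc}(G_u)=\theta$. If $u$ is far from $S$, then $\mathrm{mc}(G_u)\le\theta-\gamma_1M$.*

*Proof.* Consider the deterministic circuit that takes several copies of a string together with a witness. It checks that the copies are equal and that the witness certifies membership in $S$. Use enough copies that they make up at least half of the input. Apply Theorem 5.1 to this circuit.

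Create a hub and a node for each variable that is used below. Given a cut, call a variable true if it lies opposite the hub. A *link* from $x$ to $y$ consists of two new nodes $p,p'$, the edges $xp$ and $pp'$, and one more edge. That edge is $yp$ in an *equality* link and $yp'$ in an *inequality* link. With $p,p'$ placed optimally, a link contributes 3 to the cut if the sides of $x$ and $y$ satisfy its relation, and 2 otherwise.

For each clause $\lambda_1\vee\lambda_2\vee\lambda_3$, add a variable $z$ and consider the triples $(\lambda_1,\lambda_2,z)$ and $(\neg z,\lambda_3,\text{false})$, where the hub represents false. Add six links, asking each pair within a triple to differ. A nonconstant triple satisfies two links, and a constant triple satisfies none. With the best $z$, four links hold if the clause is true and two hold otherwise.

For each variable that is a copy of position $a$, add a link from it to the hub, asking it to equal $u_a$. Only the edge at the hub depends on $u$. Replicate the clause gadgets equally, and these position links equally, until there are the same number $R$ of each. Then $M=\Theta(R)$, and Parts 1 and 2 hold.

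Let $\theta=16R+3R$, the value of the cut when all clauses and position links hold. It is attained when $u\in S$. Now let $u$ be far from $S$, and fix an assignment. If it disagrees with $u$ on at least a $1/20$ fraction of the copy variables, it loses at least $R/20$. Otherwise it differs from every accepted input on at least a $1/20$ fraction of the copy variables, and so on at least a $1/40$ fraction of the input. It then loses at least $2\gamma_0R$. ∎

From now on, let $\gamma=\gamma_1/4$.

### 5.2 Maximum Cut in Sparse Graphs

On $D$-bounded graphs, the maximum cut has node sensitivity $O(D)$. With unlimited time, a Lipschitz extension [4] therefore gives a node-private synthesizer with error $O(D/\epsilon)$.

**Theorem 5.3 (Sparse Graphs).** *Let $c>0$. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no efficient $(\ln n,n^{-3})$-node-private synthesizer $(1,\gamma n)$-preserves the maximum cut on $n^c$-bounded graphs with at most $3n/2$ edges.*

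*Proof.* Let $\mathrm{Enc}:\{0,1\}^m\to\{0,1\}^\ell$ be a polynomial-time code of relative distance at least $1/10$. Apply Lemma 5.2 to $S=\{\mathrm{Enc}(x):\mathrm{sat}(x)=1\}$. If $x$ is unsatisfiable, then $\mathrm{Enc}(x)$ is far from $S$.

Choose $t=\mathrm{poly}(m)$ such that $n=tM$ satisfies $M\le n^c$. Given formulas $x_1,\dots,x_t$, run the synthesizer on the disjoint union of the graphs $G_{\mathrm{Enc}(x_i)}$. Replacing a row rewires one hub, so this algorithm is $(\ln n,n^{-3})$-private.

The maximum cut is $t\theta$ if all rows are satisfiable, and at most $t\theta-4\gamma n$ if none is. So the algorithm releases satisfiability. Since $n^{-3}\le(64t)^{-2}$ for large $m$, Theorem 3.4 gives polynomial-size entropy tests. ∎

The accuracy analysis of [1] assumes *$\alpha$-decay*: for every $\tau>1$, at most a $\tau^{-\alpha}$ fraction of the nodes have at least $\tau$ times the average degree. This assumption does not remove the obstacle. Add a perfect matching on new nodes until the hub graphs hold at most an $M^{-\alpha}$ fraction of all nodes. The result satisfies $\alpha$-decay. Its distance from bipartiteness, $|E|-\mathrm{mc}$, is $\Theta(tM)$ and differs by $\Omega(tM)$ between the two cases. Hence this distance cannot be preserved within a factor $1\pm o(1)$, even on graphs with $\alpha$-decay for which it is at least $n^{1-c}$.

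### 5.3 Counts of Small Subgraphs

Say that a synthesizer *detects $k$-cliques* if each of the following holds with probability at least $2/3$:

- On an input with no $k$-clique, the output has fewer than $\sqrt n/2$ of them.
- On an input with $\sqrt n$ node-disjoint $k$-cliques, the output has at least $\sqrt n/2$ of them.

For constant $\epsilon$, time $n^{O(k)}$ suffices. Solve the linear program of [1, Section 5] with node capacity 1, add noise of scale $1/\epsilon$, and output that many disjoint cliques.

**Assumption 5.4.** *For some $a>0$, non-3-colorability of 4-bounded graphs on $m$ nodes has no nondeterministic circuits of size $O(2^{am})$.*

By the sparsification lemma [35] and standard linear-size reductions, this follows from the same statement for unsatisfiability of 3-CNF formulas on $m$ variables. It is a nonuniform, nondeterministic exponential time hypothesis (cf. [36]).

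**Theorem 5.5 (Clique Counts).** *Under Assumption 5.4, there is $a'>0$ such that, for all large $k$, no $(\ln n,n^{-3})$-node-private synthesizer running in time $O(n^{a'k})$ detects $k$-cliques.*

*Proof.* Let $r=k-1$. Split $[m]$ into $r$ groups of size at most $\lceil m/r\rceil$. Build an $r$-partite graph as follows. A node of part $i$ is a tuple $(s_j)_{j\ne i}$ of strings over $\{1,2,3\}$, of total length at most $8\lceil m/r\rceil$. A node $s$ of part $i$ is adjacent to a node $s'$ of part $j$ if $s_j=s'_i$. With one added hub, the graph has $M=O_k(2^{16m/r})$ nodes.

Let $F$ be a 4-bounded graph on $[m]$. Consider a 3-coloring of group $i$ and its neighbors that is proper on every edge touching group $i$. It defines a node of part $i$: the string $s_j$ lists the colors of both endpoints of every edge between groups $i$ and $j$, in a canonical order. Join the hub to all nodes that arise in this way. This takes time $O_k(2^{O(m/r)})$.

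A $k$-clique must consist of the hub and one of its neighbors in each part. The corresponding colorings agree on the endpoints of all edges between groups, so they combine into a proper coloring of $F$. Conversely, a proper coloring of $F$ gives a $k$-clique.

Take $t=M$ rows, and run the synthesizer on the disjoint union of their graphs, so that $n=t^2$. Treat a row that is not 4-bounded as the empty graph. This releases 3-colorability, and replacing a row rewires one hub. Theorem 3.4 and Lemma 2.5 give nondeterministic circuits for non-3-colorability of size $O_k(2^{O((a'+1/k)m)})$, where the constant in the exponent is absolute. For small $a'$ and large $k$, this contradicts Assumption 5.4. ∎

## 6 Encodings with Hidden Keys

The hub graphs have small average degree and large maximum degree. Copying each hub many times raises the average degree. However, when $\delta>0$, an adjacency list shared by many nodes can be published. A bound on the maximum degree, on the other hand, leaves no room for a hub. In both settings we let the synthesizer reveal the formulas and use their answers as a key.

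### 6.1 Recognizing the True Key

For a list $\phi=(\phi_1,\dots,\phi_q)$ of $m$-bit formulas, let $\mathrm{sat}(\phi)\in\{0,1\}^q$ be the list of answers.

**Lemma 6.1.** *Suppose that for all large $m$ there are $q=\mathrm{poly}(m)$ and a polynomial-size randomized circuit that takes $\phi$, labels $w\in\{0,1\}^q$ and a bit $B$, and outputs $Y$. Let $\tau(\phi,w)$ be the total variation distance between its outputs for $B=0$ and $B=1$. Suppose that for every $\phi$,*
$$\tau(\phi,\mathrm{sat}(\phi))\ge\tfrac14\qquad\text{and}\qquad\mathbb E_w\,\tau(\phi,w)\le\tfrac1{64},$$
*where $w$ is uniform. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

*Proof.* Let $B$ be uniform and put $J(\phi,w)=H(B\mid Y)$. The standard bounds $\tau^2/2\le I(B;Y)\le\tau$ give
$$\mathbb E_wJ(\phi,w)-J(\phi,\mathrm{sat}(\phi))\ge\tfrac1{32}-\tfrac1{64}=\tfrac1{64}.$$
A context $\kappa$ now consists of a position $j\in[q]$, together with formulas and labels for the other positions. Write $\kappa[x,b]$ for its completion by formula $x$ and label $b$. Let
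$$g(\kappa,x)=J(\kappa[x,1-\mathrm{sat}(x)])-J(\kappa[x,\mathrm{sat}(x)]).$$
Given a distribution $\mu$ of $x$, choose $j$ uniformly and draw the other formulas independently from $\mu$. Use true labels before position $j$ and uniform labels after it. A uniform label is wrong with probability $1/2$, so telescoping gives $\mathbb E\,g\ge2/(64q)$.

By Lemma 2.6, some polynomial-length list of contexts has average payoff $\Omega(1/q)$ for every $x$. On input $(x,b)$, run the circuit independently on $\kappa[x,b]$ for each $\kappa$ in the list. Output all the bits $B$ and all the outputs $Y$. Conditional entropies add, so this is an entropy test for satisfiability. ∎

### 6.2 Separating Node Privacy from Edge Privacy

We use $N$ copies of the hub that disagree slightly. For $u\in\{0,1\}^\ell$, define a random $N\times\ell$ binary matrix $X$ as follows. Independently for each column $a$, let $K_a=Nu_a$ with probability $1-1/N$, and otherwise let $K_a$ be uniform on $\{0,\dots,N\}$. Set $X_{i,a}=1$ if $i\le K_a$, and $X_{i,a}=0$ otherwise. We call $X$ a *blurring* of $u$.

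Each row is close to $u$. Nevertheless, a private algorithm can reveal very little about $u$.

**Lemma 6.2 (Blurring Lemma).** *Let $u$ be uniform, let $X$ be its blurring, and let $Y$ be the output of an $(\epsilon,\delta)$-private algorithm on the rows of $X$. Then*
$$I(u;Y)\le32N^5(\epsilon+1+2\delta\ell).$$

*Proof.* Write $X_i$ for row $i$ and $X_{-i}$ for the other rows. Superscripts select columns. The columns are independent, and each $K_a$ has a distribution $\pi$ with $\pi(k)\ge\frac1{N(N+1)}$ for all $k$.

*One column.* We claim that every discrete random variable $Z$ satisfies
$$I(X^a;Z)\le32N^4\sum_{i=1}^NI(X_i^a;Z\mid X_{-i}^a).\tag{1}$$
Let $P_k$ be the law of $Z$ given $K_a=k$, and let $\bar P$ be the law of $Z$. Put $d^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$ and $s=\sum_id^2(P_{i-1},P_i)$. We use the standard inequalities $d^2\le\mathrm{KL}\le\chi^2$.

Since $P_k\le\bar P/\pi(k)$, we have $\chi^2(P_k\|\bar P)\le4d^2(P_k,\bar P)/\pi(k)$. Convexity, the triangle inequality for $d$, and Cauchy–Schwarz give $d^2(P_k,\bar P)\le\max_jd^2(P_k,P_j)\le Ns$. Hence
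$$I(X^a;Z)=\sum_k\pi(k)\,\mathrm{KL}(P_k\|\bar P)\le4N(N+1)s.$$
On the other hand, $X^a_{-i}$ determines $K_a$ unless $K_a\in\{i-1,i\}$. Let $R_i$ be the law of $Z$ given that event. Then
$$I(X_i^a;Z\mid X^a_{-i})=\sum_{k\in\{i-1,i\}}\pi(k)\,\mathrm{KL}(P_k\|R_i)\ge\frac{d^2(P_{i-1},P_i)}{2N(N+1)}.$$
Since $8N^2(N+1)^2\le32N^4$, this proves (1).

*All columns.* By the chain rule and independence, $I(X;Y)=\sum_aI(X^a;Y,X^{<a})$. Apply (1) with $Z=(Y,X^{<a})$. Again by independence of the columns,
$$I(X_i^a;Y,X^{<a}\mid X_{-i}^a)\le I(X_i^a;Y,X^{<a},X_{-i}^{>a}\mid X_{-i}^a)=I(X_i^a;Y\mid X_{-i},X_i^{<a}).$$
Summing over $a$ gives $I(X;Y)\le32N^4\sum_iI(X_i;Y\mid X_{-i})$.

*One row.* Fix $X_{-i}$. Let $\mu$ be the conditional law of $X_i$, let $Q_x$ be the law of $Y$ given $X_i=x$, and let $\bar Q=\sum_x\mu(x)Q_x$. The ratio $Q_x(y)/\bar Q(y)$ is always at most $1/\mu(x)$. By privacy and Lemma 2.2, it exceeds $2e^\epsilon$ with $Q_x$-probability at most $2\delta$. So the mutual information is at most $\epsilon+\ln2+2\delta H(\mu)\le\epsilon+1+2\delta\ell$.

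Finally, $I(u;Y)\le I(X;Y)$ by data processing. ∎

We can now describe the experiment. Set
$$\ell=4m,\qquad N=\lfloor m^{1/10}\rfloor,\qquad q'=\ell(m+1),\qquad q=(q')^3 .$$
The *key* of $w\in\{0,1\}^q$ consists of its first $q'$ bits. It specifies an affine map $g_w:\mathbb F_2^m\to\mathbb F_2^\ell$.

For formulas $\phi$ and an integer $k$, define $S(\phi,k)\subseteq\{0,1\}^\ell$ by a nondeterministic circuit. On input $u$, the circuit guesses a vector $w'$ with exactly $k$ ones, satisfying assignments for the formulas that $w'$ marks, and a point $r\in\mathbb F_2^m$. It checks the assignments and accepts if $u=g_{w'}(r)$. If $k$ is the true number of satisfiable formulas, then $w'$ must equal $\mathrm{sat}(\phi)$. In that case $S(\phi,k)$ is the image of $g_{\mathrm{sat}(\phi)}$.

> **Algorithm 2** Experiment for a Synthesizer $\mathcal A$
>
> Input: formulas $\phi$, labels $w$, and a bit $B$.
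>
> 1: Let $k$ be the number of ones in $w$. Apply Lemma 5.2 to $S(\phi,k)$.
> 2: If $B=0$, choose $u\in\{0,1\}^\ell$ uniformly. If $B=1$, let $u=g_w(r)$ for a uniform $r$.
> 3: Let $X$ be a blurring of $u$.
> 4: Replace each node of the hub graph by $N$ copies. Replace each edge not at the hub by a complete bipartite graph.
> 5: Join copy $i$ of the hub to all copies of $V_0\cup\bigcup_aV_{a,X_{i,a}}$. Call the resulting graph $G$.
> 6: **return** $Y=\mathcal A(G)$.

The blurring can be sampled with fair coins up to exponentially small statistical error, which does not affect the estimates below.

**Theorem 6.3 (Node Privacy versus Edge Privacy).** *There is a constant $c>0$ such that the following hold on graphs with $|E|\ge n^{1+c}$.*

1. *An inefficient $(1,0)$-node-private synthesizer $(1,o(|E|))$-preserves the maximum cut.*
2. *An efficient $(1,n^{-3})$-edge-private synthesizer, with weighted output, does the same.*
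3. *Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no efficient $(n^c,1/n)$-node-private synthesizer $(1,\gamma|E|)$-preserves the maximum cut, in any output format.*

*Proof.* Part 1 follows as in Section 4.2, since the maximum cut has node sensitivity at most $n$. Part 2 is due to Eliáš *et al.* [3]. Their polynomial-time $(\epsilon,\delta)$-edge-private algorithm outputs a weighted graph whose largest error over all cuts has expectation $O(\sqrt{n|E|/\epsilon}\,\log^2(n/\delta))$.

For Part 3, we show that Algorithm 2 satisfies Lemma 6.1. The graph $G$ has $n=NM$ nodes, where $\ell\le n\le m^C$ for an absolute constant $C$. It has between $N^2M/2$ and $3N^2M/2$ edges. Take $c=1/(20C)$. For large $m$, we then have $|E|\ge n^{1+c}$, $\epsilon\le m^{1/10}$ and $\delta\ell\le1$.

*True labels.* Let $w=\mathrm{sat}(\phi)$, so that $S=S(\phi,k)$ is the image of $g_w$. If $B=1$, then $u\in S$. If $B=0$, then $u$ is far from $S$ with probability $1-o(1)$. Indeed, $|S|\le2^{\ell/4}$, and a Hamming ball of radius $\ell/10$ has at most $2^{\ell/2}$ points.

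If every row of $X$ equals $u$, then $\mathrm{mc}(G)=N^2\mathrm{mc}(G_u)$. This is because the size of a cut is multilinear in the fractions of copies placed on one side. Each resampled column changes at most $N^2M/\ell$ edges, and the expected number of resampled columns is $\ell/N$. By Markov's inequality, with probability $1-o(1)$,
$$\mathrm{mc}(G)=N^2\mathrm{mc}(G_u)\pm o(N^2M).$$
So the two values of $B$ give maximum cuts that are separated by $(4\gamma-o(1))N^2M$. The synthesizer's error is at most $\frac32\gamma N^2M$ with probability at least $2/3$. Thus $\tau(\phi,w)\ge1/3-o(1)$.

*Random labels.* First fix $\phi$ and $k$, and let the key be uniform. Let $P_u$ be the law of $Y$ given $u$, and let $\bar P=\mathbb E_uP_u$ for uniform $u$. These distributions do not depend on the key. The output has law $\bar P$ when $B=0$, and law $2^{-m}\sum_rP_{g_w(r)}$ when $B=1$.

A row of $X$ affects only the edges at one node. By Lemma 6.2, $I(u;Y)=O(m^{0.6})$ for uniform $u$. Let $P'_u$ be $P_u$ restricted to the outputs $y$ with $P_u(y)\le2^{m/2}\bar P(y)$. The variable $\ln(P_u(Y)/\bar P(Y))$ has mean $I(u;Y)$, and its negative part has mean at most 1. By Markov's inequality, the average mass removed is at most
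$$\frac{I(u;Y)+1}{(m/2)\ln2}=o(1).$$
The points $g_w(r)$ are uniform and pairwise independent. So for each $y$,
$$\mathbb E_{\rm key}\Big|2^{-m}\sum_rP'_{g_w(r)}(y)-\mathbb E_uP'_u(y)\Big|\le\sqrt{2^{-m}\,\mathbb E_uP'_u(y)^2}\le2^{-m/4}\bar P(y).$$
Sum over $y$ and restore the removed mass. The expected total variation distance is $o(1)$, uniformly in $\phi$ and $k$.

In Algorithm 2, the count $k$ depends on the key. Given the key, it is a $\mathrm{Binomial}(q-q',1/2)$ variable shifted by at most $q'$. Such a shift changes the distribution by $O(q'/\sqrt q)=o(1)$ in total variation. So the key and $k$ are within $o(1)$ of being independent, and $\mathbb E_w\tau(\phi,w)=o(1)$. ∎

### 6.3 Vertex Cover in Bounded-degree Graphs

In a bounded-degree graph, a constant number of edges cannot describe a formula. They can, however, select a few formulas from a table. For a table $w\in\{0,1\}^{d\times m}$ and a *selector* $z=(z_0,\dots,z_d)\in\{0,1\}\times[m]^d$, define
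$$p_w(z)=z_0\oplus w_{1,z_1}\oplus\dots\oplus w_{d,z_d}.$$

**Lemma 6.4.** *There is an absolute constant $C$ such that the following holds for $2\le d\le m$. Given a $d\times m$ table $\phi$ of $m$-bit formulas and a selector $z$, one can build in polynomial time a 3-bounded graph $G(\phi,z)$ on $m^C$ nodes with*
$$\mathrm{vc}(G(\phi,z))=K(\phi)-p_{\mathrm{sat}(\phi)}(z),$$
*where $K(\phi)$ does not depend on $z$. Changing $z$ changes at most $2d+2$ edges.*

*Proof.* Consider a circuit whose inputs are an assignment for each formula and a claimed selector $z'$. There is one *claim wire* for each possible value of each coordinate of $z'$. The circuit computes the table $w'$ that records which formulas are satisfied by their assignments, and outputs $p_{w'}(z')$. Define the *score* of an input as
$$\sum_{j,a}w'_{j,a}+|\{j:z'_j=z_j\}|+p_{w'}(z').$$
Any departure from $w'=\mathrm{sat}(\phi)$ and $z'=z$ loses at least 1 in the first two terms and gains at most 1 in the last. So the maximum score is $p_{\mathrm{sat}(\phi)}(z)$ plus a number that depends only on $\phi$.

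Write a CNF formula with a variable for each wire. It expresses that the gates are evaluated correctly and that exactly one claim wire per coordinate is true. Let $s$ be its number of variables plus its number of clauses. Form the usual graph for this formula. Each variable has two adjacent literal nodes. Each clause has a clique with one node per literal, joined to the opposite literal node. Independent sets have size at most $s$, and the assignments that arise from those of size $s$ are exactly the satisfying ones.

Add one *bonus node* for each wire of $w'$, each claim wire, and the output wire. Replace every other node by $R$ nonadjacent twins, where $R$ is one more than the number of bonus nodes. Join each bonus node to all twins of its wire's negative literal. For each claim wire that disagrees with $z$, also join its bonus node to one twin of the positive literal. Only these *switch edges* depend on $z$, and changing $z$ changes at most $2(d+1)$ of them.

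A maximum independent set meets $s$ classes of twins, since otherwise it has fewer than $Rs$ nodes. It therefore determines an input to the circuit. It contains bonus nodes only for true wires, and each bonus node with a switch edge displaces a different twin. So its size is at most $Rs$ plus the score of that input. Conversely, every input gives an independent set of that size.

To reduce degrees, replace a node by a path on three nodes and divide its edges between the two ends. This increases the independence number by exactly 1, however the edges are divided. Repeat until the graph is 3-bounded, planning the divisions as if all possible switch edges were present. Finally, pad with isolated nodes. The vertex cover number is the number of nodes minus the independence number. ∎

**Theorem 6.5 (Degree Three).** *Let $\epsilon,c>0$ be constants. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no efficient $(\epsilon,1/n)$-edge-private synthesizer $(1,n^{1-c})$-preserves vertex cover on 3-bounded graphs.*

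*Proof.* Choose a constant integer $r$ such that $t=m^r$ and $n=tm^C$ satisfy $n^{1-c}<t/2$ for large $m$. Let $d=2r+1$. We apply Lemma 6.1 with $t$ tables of formulas $\phi^1,\dots,\phi^t$ and tables of labels $w^1,\dots,w^t$. Independently for each $i$, choose a selector $z^i$ uniformly subject to $p_{w^i}(z^i)=B$. Run the synthesizer on the disjoint union of the graphs $G(\phi^i,z^i)$.

With true labels, the vertex cover number is $\sum_iK(\phi^i)-tB$. Hence $\tau\ge1/3$.

With uniform labels, switch the components from $B=0$ to $B=1$ one at a time. Consider step $i$, and fix all labels except $w^i$. Let $P_z$ be the output distribution at this step when $z^i=z$. It does not depend on $w^i$. The two consecutive hybrids differ by the signed measure
$$m^{-d}\sum_{v\in[m]^d}\chi_v(w^i)\,\big(P_{(0,v)}-P_{(1,v)}\big),\qquad\text{where }\chi_v(w)=(-1)^{\sum_jw_{j,v_j}}.$$
By group privacy, any two of the distributions $P_z$ satisfy Definition 2.1 with $\epsilon'=(2d+2)\epsilon=O(1)$ and $\delta'=O(1/n)$. Fix one of them and call it $Q$. By Lemma 2.2, removing mass at most $2\delta'$ from each $P_z$ makes it pointwise at most $2e^{\epsilon'}Q$.

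The characters $\chi_v$ are orthonormal. So after this removal, the signed measure at a point $y$ has root mean square at most $2e^{\epsilon'}m^{-d/2}Q(y)$ over the choice of $w^i$. Summing over $y$ and over the $t$ steps, and restoring the removed mass, gives
$$\mathbb E_w\,\tau(\phi,w)\le t\big(e^{\epsilon'}m^{-d/2}+2\delta'\big)=O(m^{-1/2}).$$
Both conditions of Lemma 6.1 hold for large $m$. ∎
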